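\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[top=26mm, bottom=26mm, left=32mm, right=32mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}
\newtheorem{definition}{Definition}
\numberwithin{definition}{section}

\newcommand{\lsp}{\vspace{3mm}}
\newcommand{\tp}{^{\rm t}}
\newcommand{\loc}{_{\rm loc}}
\newcommand{\vtwo}[2]{\left[\begin{array}{c} #1 \\ #2 \end{array}\right]}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{\large Worst-case error growth in the randomized factorization\\ of structured matrices}

\lsp

\begin{minipage}{122mm}
\textbf{Abstract:} Martinsson's randomized scheme compresses a symmetric
$N\times N$ matrix into Hierarchically Semi-Separable (HSS) form from $l$ Gaussian
matrix-vector products and a small set of entries. It reuses the same samples on
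every level by subtracting blocks that it has already compressed. This paper shows
that, in exact arithmetic, the reuse can magnify a small deviation from HSS
structure by a factor $N^{\Omega(\log N)}$. For fixed $l$, this holds for every way
of choosing ranks, tolerances, and pivots from the local samples, provided that the
interpolation coefficients are least squares coefficients bounded by a constant.
The bound is optimal up to the constant in the exponent. For rank-revealing
interpolation at a prescribed rank $k$ with coefficients bounded by $1$, on a tree
of height $L$, the worst-case factor is $(k^{2}+1)^{(1/4+o(1))L^{2}}$ among matrices
whose blocks have a sufficiently large gap after the $k$'th singular value, when
$l-k\to\infty$ and $\log l=o(L)$. Finally, pivoted Gram--Schmidt with an absolute
tolerance and no cap on the rank can return ranks of order $\min(l,N)$ for a matrix
of exact HSS rank at most two.
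\end{minipage}
\end{center}

\section{Introduction}

Fast direct solvers for Hierarchically Semi-Separable (HSS) matrices begin by
computing a compressed representation of the matrix. A standard method for this
step is the randomized scheme of Martinsson \cite{M}, which underlies the HSS
compression in the STRUMPACK library \cite{Rouet,Gorman,Yaniv} and fast Toeplitz
solvers \cite{Xi}. The scheme multiplies the matrix once by a thin Gaussian matrix
and then ascends a tree. At each node it subtracts from the samples the
contribution of the blocks compressed so far, and computes an interpolatory
decomposition of what remains.

When the blocks have exactly low rank, the subtraction is exact. Otherwise, the
error committed on one level contaminates the samples on the next. The guarantees
in \cite{M,Yaniv} concern uncontaminated samples of a single block. Gorman
\textit{et al.}\ \cite{Gorman} note that nested bases complicate the choice of
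tolerance, and expect little effect in practice since the interpolation matrices
are well conditioned. An error analysis of a variant for Cauchy-like matrices is
given in \cite{Xi}. We know of no earlier lower bound for the scheme.

More is known for related methods. Chen \textit{et al.}\ \cite{Chen} give hard
instances on which certain top-down ``peeling'' algorithms lose a constant factor
per level, and hence a power of $N$ overall. This is the closest precedent for our
examples. If fresh samples are drawn on every level, then Amsel \textit{et al.}\
\cite{Amsel} show that a variant of the method of \cite{LM} comes within a factor
$O(\log N)$ of the optimal squared Frobenius error in expectation. Yesypenko
\cite{Y} extends this to $\mathcal{H}^{2}$-matrices.

This paper determines how strong an accuracy guarantee the scheme of \cite{M} can
have. Suppose that $A$ lies within distance $\delta$ of a matrix of HSS rank one,
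and let $\tilde A$ be the output. Fix the number $l$ of samples, for instance at
the recommended value $l=11$. Allow the local decomposition to choose its rank and
pivots from the local samples in any way, as long as it uses least squares
coefficients bounded by a constant. Theorem \ref{thm:all} gives matrices for
which, with probability tending to one,
\begin{equation}
\label{eq:main}
\|A-\tilde A\|\ \geq\ N^{c\log N}\,\delta ,
\end{equation}
where $c>0$ is independent of $N$. Thus neither strong rank-revealing pivoting nor
level-dependent tolerances can yield a bound $\mathrm{poly}(N)\,\delta$, such as
the one that holds for a single block. Theorem \ref{thm:upper} shows that
(\ref{eq:main}) is optimal up to the value of $c$.

For rank-revealing interpolation at a prescribed rank $k$, with coefficients
bounded by $1$, we also find the constant. Let $N=k\,2^{L}$ and $\log l=o(L)$.
Theorem \ref{thm:sharp} gives an explicit matrix with magnification at least
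$$
(k^{2}+1)^{(1/4-o(1))\,L^{2}}.
$$
Theorem \ref{thm:upper} matches this when $l-k\to\infty$, for matrices whose blocks
have a large gap after the $k$'th singular value. For $k=1$ the factor is
$N^{(1/4+o(1))\log_{2}N}$. Theorem \ref{thm:rank} shows that if a tolerance is used
with no cap on the rank, then the contamination can instead inflate the rank.

The mechanism is as follows. An error in one interpolation coefficient is copied
to the $m$ rows that one skeleton row represents. The subtraction sums these copies
into a single sample row, with a gain of $\sqrt{m}$, and that row then determines a
new coefficient. Since $m$ can be a power of $N$, and the cycle can be repeated on
the order of $\log N$ times, (\ref{eq:main}) results. The main difficulty is to
prevent the local decompositions from interrupting the cycle.

All statements concern the symmetric scheme in exact arithmetic. They are
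asymptotic worst-case statements, and do not conflict with the good accuracy
observed in applications. They do not apply to the methods of \cite{LM,Amsel,Y},
which use orthonormal bases.

\section{Preliminaries}

This section fixes notation, collects the standard facts that we need, and
specifies the algorithms to be analyzed.

\subsection{Notation}
Norms are Euclidean or spectral unless marked otherwise. The singular values of
$X$ are $\sigma_{1}(X)\geq\sigma_{2}(X)\geq\cdots$, and $X^{\dagger}$ is its
pseudoinverse. We write $X(I,J)$ for a submatrix and $X(I)$ for $X(I,:)$. Symbols
introduced in a subsection of Section \ref{sec:main} are local to it.

\subsection{Hierarchically Semi-Separable matrices}
Let $N=k\,2^{L}$. We bisect the indices $1,\dots,N$ repeatedly to form a binary
tree in which a node $\tau$ of \textit{height} $h$ owns a set $I_{\tau}$ of
$k\,2^{h}$ consecutive indices. Leaves have height $1$ and the root has height $L$.
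For a symmetric matrix $A$ and a node $\tau$ other than the root, set
$A_{\tau}=A(I_{\tau},I_{\tau}^{\rm c})$. The \textit{HSS rank} of $A$ is the largest
rank of any $A_{\tau}$. If $A$ is within $\delta$ of a matrix of HSS rank at most
$k$, then $\sigma_{k+1}(A_{\tau})\leq\delta$ for all $\tau$. With $l\geq k$ denoting
the number of samples, we put
$$
\kappa=\sqrt{k^{2}+1},\qquad \Lambda=(L\,l)^{3}.
$$

\subsection{The randomized scheme}
Algorithm 1 of \cite{M} draws a standard Gaussian $N\times l$ matrix $R$, forms
$S=AR$, and visits the nodes below the root, children first. At a leaf $\tau$ it sets
$$
I\loc=I_{\tau},\qquad R\loc=R(I_{\tau}),\qquad S\loc=S(I_{\tau})-A(I_{\tau},I_{\tau})\,R\loc .
$$
At a node $\tau$ with children $\sigma,\sigma'$ it sets
\begin{equation}
\label{eq:update}
I\loc=[\tilde I_{\sigma},\tilde I_{\sigma'}],\qquad
R\loc=\vtwo{R_{\sigma}}{R_{\sigma'}},\qquad
S\loc=\vtwo{S_{\sigma}-A(\tilde I_{\sigma},\tilde I_{\sigma'})\,R_{\sigma'}}
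           {S_{\sigma'}-A(\tilde I_{\sigma'},\tilde I_{\sigma})\,R_{\sigma}} .
\end{equation}
In both cases it computes an interpolatory decomposition
$S\loc\approx\hat U_{\tau}S\loc(J)$ with $\hat U_{\tau}(J)=I$, and passes on
$$
\tilde I_{\tau}=I\loc(J),\qquad S_{\tau}=S\loc(J),\qquad R_{\tau}=\hat U_{\tau}\tp R\loc .
$$
We call $\tilde I_{\tau}$ the \textit{skeleton} of $\tau$. Put $U_{\tau}=\hat U_{\tau}$
at leaves and $U_{\tau}=\mathrm{diag}(U_{\sigma},U_{\sigma'})\,\hat U_{\tau}$ elsewhere,
so that $R_{\tau}=U_{\tau}\tp R(I_{\tau})$. The output $\tilde A$ agrees with $A$ on the
diagonal blocks of the leaves, and for siblings
$$
\tilde A(I_{\sigma},I_{\sigma'})=U_{\sigma}\,A(\tilde I_{\sigma},\tilde I_{\sigma'})\,U_{\sigma'}\tp .
$$

\subsection{Interpolatory decompositions}
It remains to say how $J$ and $\hat U_{\tau}$ are chosen.

\begin{definition}
Let $r\geq1$ be an integer and let $f\geq1$. An \textit{$(r,f)$-rule} chooses $J$ as a
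measurable function of $\tau$, $I\loc$, $S\loc$, and a random seed independent of
$A$ and $R$. It returns $\hat U_{\tau}=S\loc\,S\loc(J)^{\dagger}$. We require that
$|J|\leq r$, that the rows of $S\loc(J)$ be linearly independent, and that the
entries of $\hat U_{\tau}$ be at most $f$ in magnitude. The set $J$ may be empty.
\end{definition}

Linear independence forces $|J|\leq l$, so the choice $r=l$ imposes no restriction.
Strong rank-revealing QR with parameter $f$ is an $(r,f)$-rule, and ordinary
pivoted QR is one with $f=2^{r-1}$, see \cite{GE}. Any stopping test based on
$S\loc$ is allowed, and it may vary from node to node.

\begin{definition}
A \textit{rank-$k$ rule} is a $(k,1)$-rule with $|J|=\min(k,\mathrm{rank}\,S\loc)$ and
\begin{equation}
\label{eq:rr}
\|S\loc-\hat U_{\tau}S\loc(J)\|\leq\kappa\,\sigma_{k+1}(S\loc).
\end{equation}
\end{definition}

Such rules exist. By \cite{GE}, in a matrix with $n$ rows and rank at least $j$, any
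$j$ rows of maximal volume give least squares coefficients bounded by $1$ and a
residual of at most $\sqrt{1+j(n-j)}\,\sigma_{j+1}$. Here $n\leq 2k$.

\subsection{Gaussian matrices and pseudoinverses}
A Gaussian variable with standard deviation $s>0$ lies in a given interval of
length $2\eta s$ with probability at most $\eta$. We use this without further
comment. If $G$ is a standard Gaussian $k\times l$ matrix, then
\begin{equation}
\label{eq:pinv}
\mathbb{P}\bigl(\|G^{\dagger}\|>y\bigr)\leq k\,(\sqrt{k}/y)^{l-k+1}.
\end{equation}
Indeed, $\|G^{\dagger}\|_{\rm F}^{2}=\sum_{i}d_{i}^{-2}$, where $d_{i}$ is the distance
from row $i$ to the span of the others, and $d_{i}$ is distributed as the length of a
standard Gaussian vector in $\mathbb{R}^{l-k+1}$. Finally, matrices $X,X'$ of equal size
and full row rank satisfy \cite{Wedin}
\begin{equation}
\label{eq:wedin}
\|X^{\dagger}-X'^{\dagger}\|\leq2\,\|X^{\dagger}\|\,\|X'^{\dagger}\|\,\|X-X'\|.
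\end{equation}

\section{Error growth in HSS approximations}
\label{sec:main}

Section \ref{sec:all} proves the lower bound for arbitrary rules. Section
\ref{sec:upper} bounds the error of rank-$k$ rules from above, and Section
\ref{sec:sharp} constructs a matching example. Section \ref{sec:rank} considers
ranks that are allowed to grow freely.

\subsection{A lower bound for arbitrary ranks and pivots}
\label{sec:all}

\begin{thm}
\label{thm:all}
Let $N=2^{L}$, where $L$ exceeds an absolute constant. Suppose that
$$
l\leq N^{1/20},\qquad \bigl(f\,(r+1)\bigr)^{2r}\leq N^{1/20},
\qquad\mbox{and set}\qquad \delta=N^{-(\log_{2}N)/(400\,r)} .
$$
There is a random symmetric matrix $A$, always within distance $\delta$ of a matrix of
HSS rank one, such that every $(r,f)$-rule yields
$$
\|A-\tilde A\|\geq 1/N
$$
with probability at least $1-5N^{-1/20}$.
\end{thm}

By averaging, as in Yao's principle, each rule fails with the same probability on
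some fixed matrix. For fixed $f$, the theorem permits $r$ up to a constant multiple
of $\log N/\log\log N$, and the magnification is superpolynomial throughout that range.

The matrix is the weighted adjacency matrix of a tree. At each stage, one clean
sample row that represents many indices meets $r$ noisy rows carrying the same
signal. The rule cannot keep all $r+1$. The clean row is made so small that the
bound on the coefficients forces the rule to drop it. Random edge weights then
prevent the rule from cancelling the noise.

\begin{proof}
The hypothesis gives $40\,r\log_{2}(r+1)\leq L$, so $L/r\to\infty$ as $L\to\infty$. We may
therefore assume that $L\geq400\,r$, whence $\delta\leq1/N$. Set
$$
K=N^{1/20},\qquad \theta=K^{-3},\qquad t=\Bigl\lfloor\frac{L}{20(r+1)}\Bigr\rfloor,\qquad
h_{j}=L-1-(t-j)(r+1),
$$
and $m=2^{h_{0}}$. Then $m\geq K^{19}/2$. Also $t\geq L/(60r)$, so $K^{3t}\delta\geq1$.

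\lsp\noindent\textit{Step 1: The matrix.}
A \textit{cell of generation $j$} is a node of height $h_{j}$ with a marked index, its
\textit{hub}. A cell of generation $0$ has no further structure. In a cell of
generation $j\geq1$, call the two children $\tau_{r}$ and $\omega$, and for
$i=r,\dots,1$ call the children of $\tau_{i}$ by the names $\tau_{i-1}$ and $\sigma_{i}$.
Then $\tau_{0}$ has height $h_{j-1}$ and $\sigma_{i}$ has height $h_{j-1}+i-1$. Choose
\begin{itemize}
\item the hub $q$ in $I_{\omega}$;
\item a set $F_{q}\subseteq I_{\tau_{0}}$ of $m$ indices;
\item in the subtree of each $\sigma_{i}$, one cell of generation $j-1$, with hub $p_{i}$.
\end{itemize}
We call $p_{1},\dots,p_{r}$ the \textit{inputs} of $q$, and write $\tau_{r}(q)$ when the
cell must be specified. Make the left child of the root a cell of generation $t$.
There are then at most $(r+1)^{t}\leq K$ hubs.

Let $A_{0}$ be the symmetric matrix whose non-zero entries are, up to transposition,
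$$
A_{0}(i,q)=\theta\quad(i\in F_{q}),\qquad\qquad A_{0}(p,q)=a_{p}\quad(p\mbox{ an input of }q),
$$
where the $a_{p}$ are independent standard Gaussians. The edges leaving any node share
an endpoint. For a node that is a cell, this is its hub. For any other node with
such edges, it is the hub of the smallest cell containing the node. So $A_{0}$ has
HSS rank one. Obtain $A$ by adding $\delta$ in positions $(p,p+N/2)$ and $(p+N/2,p)$ for
every hub $p$ of generation $0$. Then $\|A-A_{0}\|=\delta$.

\lsp\noindent\textit{Step 2: The samples.}
Write $x_{q}=R(q)$. Nothing is subtracted within the subtrees of $\tau_{0}$ and
$\omega$. In the first, every non-zero sample row equals $\theta x_{q}$. In the second,
only row $q$ is non-zero. Suppose that the rule returns an empty $J$ for a non-zero
$S\loc$ in one of these subtrees. Then $\tilde A(i,q)=0$ for some $i\in F_{q}$, and the
error is at least $\theta\geq1/N$. It therefore suffices to treat the modified rule
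that returns a row of largest norm in this situation. Almost surely,
$U_{\tau_{0}}$ is then the indicator vector of $F_{q}$, and $U_{\omega}$ is that of $q$.

For a hub $q$ of generation at least $1$, put
$$
e_{q}=A(I_{\tau_{r}},q)-U_{\tau_{r}}A(\tilde I_{\tau_{r}},q),\qquad
n_{q}=e_{q}\tp R(I_{\tau_{r}}),\qquad z_{q}=m^{-1/2}\sum_{i\in F_{q}}R(i).
$$
The vector $e_{q}$ is part of a column of $A-\tilde A$, and it has a constant value
$\rho_{q}$ on $F_{q}$. Hence
$$
n_{q}=\mu_{q}+\nu_{q}z_{q},\qquad \nu_{q}=\sqrt{m}\,\rho_{q},
$$
where $\mu_{q}$ is the contribution of the indices outside $F_{q}$. In generation $0$,
put $z_{q}=R(q+N/2)$, $\nu_{q}=\delta$, $\mu_{q}=0$, and $n_{q}=\delta z_{q}$.

The \textit{spine} of $q$ consists of $\tau_{0},\dots,\tau_{r}$ and the nodes on the
paths from the cells of the $p_{i}$ up to the $\sigma_{i}$, endpoints included. We claim
that on the spine, the row of $S\loc$ belonging to an index $u$ is
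\begin{equation}
\label{eq:rows}
\begin{cases}
\theta x_{q}&\mbox{if }u\in F_{q},\\
s_{u}:=a_{u}x_{q}+n_{u}&\mbox{if $u$ is an input of $q$},\\
n_{u}&\mbox{if $u$ is any other hub},\\
0&\mbox{otherwise.}
\end{cases}
\end{equation}
This is immediate at a cell of generation $0$. At the cell of an input $p$ of later
generation, use induction and (\ref{eq:update}). Each row $u$ coming from
$\tau_{r}(p)$ loses exactly its term $A(u,p)\,x_{p}$, and row $p$ becomes
$a_{p}x_{q}+e_{p}\tp R(I_{\tau_{r}(p)})$. Nothing is subtracted at the remaining nodes of
the spine, which proves (\ref{eq:rows}).

Let $\mathcal{G}_{q}$ be generated by the seed, the weights, and the rows of $R$,
omitting $a_{p}$ and the rows that enter $z_{p}$ for each input $p$ of $q$. The omitted
variables occur in no matrix $S\loc$ in the subtree of $\tau_{r}(p')$, for any input
$p'$ of $q$. Consequently, $x_{q}$, all $\mu_{p}$, $\nu_{p}$, $\tilde I_{\tau_{r}(p)}$, and
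all rows of the third kind in (\ref{eq:rows}) are $\mathcal{G}_{q}$-measurable.
Moreover, every choice on the spine is determined by $\mathcal{G}_{q}$ and the $r$ rows
$s_{p}$.

\lsp\noindent\textit{Step 3: Three likely events.}

(a) \textit{At no node $\tau_{i}$ is an input dropped while an index of $F_{q}$ is kept.}

Apart from an index of $F_{q}$, such a skeleton is drawn from the inputs $p'$ and the
hubs in the sets $\tilde I_{\tau_{r}(p')}$. This is a $\mathcal{G}_{q}$-measurable pool of
at most $r^{2}+r$ hubs. Fix an input $p$ and at most $r-1$ other members of the pool.
There are at most $r(r^{2}+r)^{r-1}\leq(r+1)^{2r}$ ways of doing so. Suppose that the
rows of those members and $\theta x_{q}$ are linearly independent, and fit $s_{p}$ to
them by least squares. The coefficient of $\theta x_{q}$ is $a_{p}/\theta$ plus a term
independent of $a_{p}$. It is at most $f$ in magnitude with probability at most
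$f\theta$. So (a) fails with probability at most $K(r+1)^{2r}f\theta\leq1/K$.

\lsp

(b) The rows of $U_{\tau_{r}}$ indexed by $F_{q}$ are all equal. Let $c_{p}$ be their entry
in the column of the input $p$, with $c_{p}=0$ if $p\notin\tilde I_{\tau_{r}}$. Put
$\bar\nu_{q}=\min(1,\min_{p}|\nu_{p}|)$, where $p$ ranges over the inputs of $q$.
\textit{For every hub $q$ of generation at least $1$,}
\begin{equation}
\label{eq:anti}
\Bigl|\theta-\sum_{p}c_{p}a_{p}\Bigr|\ \geq\ K^{-2}\,\frac{\|c\|\;\bar\nu_{q}}{\sqrt{1+\|x_{q}\|^{2}}} .
\end{equation}
Condition on $\mathcal{G}_{q}$ and the rows $s_{p}$, which fixes $c$. Since
$s_{p}-\mu_{p}=a_{p}x_{q}+\nu_{p}z_{p}$, the $a_{p}$ are conditionally independent
Gaussians with variances
$\nu_{p}^{2}/(\nu_{p}^{2}+\|x_{q}\|^{2})\geq\bar\nu_{q}^{2}/(1+\|x_{q}\|^{2})$. Thus
(\ref{eq:anti}) fails with probability at most $K^{-2}$ for each $q$, and $1/K$ in total.

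\lsp

(c) \textit{All weights and all entries of $R$ are at most $L$ in magnitude, and all
$|a_{p}|$ and $\|x_{q}\|$ are at least $K^{-2}$.}

This fails with probability at most $2/K+4NKe^{-L^{2}/2}\leq3/K$.

\lsp\noindent\textit{Step 4: Growth.}
Assume (a), (b), (c), and suppose for a contradiction that $\|A-\tilde A\|<1/N$. Then
every hub $u$ satisfies $\|n_{u}\|\leq\|R\|/N\leq L\sqrt{K/N}\leq K^{-9}$.

We first show that each input $p=p_{i}$ lies in $\tilde I_{\sigma_{i}}$. For a node $\tau$ on
the path from the cell of $p$ to $\tau_{r}$, let $w_{\tau}$ be row $p$ of $U_{\tau}$. The
path has $r+1$ nodes, so $\|w_{\tau}\|_{1}\leq(fr)^{r+1}\leq K$. If
$p\notin\tilde I_{\sigma_{i}}$, then (\ref{eq:rows}) gives
$\|w_{\sigma_{i}}S_{\sigma_{i}}\|\leq K^{-8}$. Each later step on the path replaces
$w_{\tau}S_{\tau}$ by an orthogonal projection of itself, so
$\|w_{\tau_{r}}S_{\tau_{r}}\|\leq K^{-8}$. By (\ref{eq:rows}) again, $w_{\tau_{r}}S_{\tau_{r}}$
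is within $K^{-8}$ of $\tilde A(p,q)\,x_{q}$. Hence $|\tilde A(p,q)|\leq2K^{-6}$, whereas
$|A(p,q)|\geq K^{-2}$. This contradicts the assumed bound on the error.

So all $r$ inputs reach the chain $\tau_{1},\dots,\tau_{r}$. If an index of $F_{q}$ were in
$\tilde I_{\tau_{r}}$, then by (a) so would all the inputs be, and the skeleton would have
$r+1$ elements. Therefore $\tilde I_{\tau_{r}}\cap F_{q}=\emptyset$, and
$\rho_{q}=\theta-\sum_{p}c_{p}a_{p}$. If $\|c\|\leq\theta/(2L\sqrt{r})$, then
$|\rho_{q}|\geq\theta/2$. Otherwise, (\ref{eq:anti}) and $\|x_{q}\|\leq L\sqrt{K}$ give
$$
|\rho_{q}|\geq\frac{K^{-5}\,\bar\nu_{q}}{4L^{2}\sqrt{rK}} .
$$
In both cases $|\rho_{q}|\geq K^{-6}\bar\nu_{q}$, and so $|\nu_{q}|\geq K^{3}\bar\nu_{q}$. By
induction, the hubs of generation $j$ have $|\nu_{q}|\geq\min(1,K^{3j}\delta)$. For $j=t$
we obtain $1\leq|\nu_{q}|\leq\|e_{q}\|\leq\|A-\tilde A\|$, a contradiction.
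\end{proof}

\subsection{An upper bound at a prescribed rank}
\label{sec:upper}
For $\beta\geq1$, define
$$
\Gamma(\beta)=\Lambda^{4L}\ \beta^{L^{2}/2}\ 2^{L^{2}/(2(l-k+1))}.
$$

\begin{thm}
\label{thm:upper}
Let $L$ exceed an absolute constant, let $\delta>0$, and let $A$ be symmetric with
$\sigma_{k+1}(A_{\tau})\leq\delta$ for all $\tau$. With probability at least $1-1/L$, every
rank-$k$ rule yields
$$
\|A-\tilde A\|\leq\Gamma(\sqrt{2}\,\kappa)\,\delta .
$$
If also $\sigma_{k}(A_{\tau})\geq2^{L}\,\Gamma(\kappa)\,\delta$ for all $\tau$, then the bound
improves to $\Gamma(\kappa)\,\delta$.
\end{thm}

The estimate at a single node follows the usual analysis of randomized sampling
\cite{HMT}, in its form for perturbed samples \cite[Theorem 3.1]{Chen}. What must be
added is a bound on the feedback between levels.

\begin{proof}
Put $p=l-k+1$. Let $Q_{\tau}$ and $V_{\tau}$ hold $k$ leading left and right singular
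vectors of $A_{\tau}$, and set $\Omega_{\tau}=V_{\tau}\tp R(I_{\tau}^{\rm c})$. These do not
depend on the rule. Apply (\ref{eq:pinv}) to the $2^{L-h}$ nodes of each height $h$, and
bound all entries of $R$ and of $Q_{\tau}\tp R(I_{\tau})$ by $Ll$. With probability at least
$1-1/L$, we get $\|R\|\leq\Lambda2^{L/2}$ and, for every node $\tau$ of height $h<L$,
$$
\|\Omega_{\tau}^{\dagger}\|\leq\Lambda\,2^{(L-h)/p},\qquad
\|Q_{\tau}\tp R(I_{\tau})\|\leq\Lambda,\qquad \|R(I_{\tau})\|\leq\Lambda\,2^{h/2}.
$$

At a node $\tau$, let $A\loc=A(I\loc,I_{\tau}^{\rm c})$, and let $\Pi$ be the map
$X\mapsto X-\hat U_{\tau}X(J)$. Outside its identity block, $\hat U_{\tau}$ has at most
$k^{2}$ entries. So $\|\hat U_{\tau}\|\leq\kappa$, $\|\Pi\|\leq\kappa$, and
$\|U_{\tau}\|\leq\kappa^{h}$. Define
\begin{align*}
Z_{\tau}&=S\loc-A\loc R(I_{\tau}^{\rm c}),& M_{\tau}&=\Pi A\loc,\\
E_{\tau}&=A_{\tau}-U_{\tau}A(\tilde I_{\tau},I_{\tau}^{\rm c}),& Y_{\tau}&=R(I_{\tau})\tp E_{\tau}.
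\end{align*}
At a leaf, $Z_{\tau}=0$, $E_{\tau}=M_{\tau}$, and $Y_{\tau}=R\loc\tp M_{\tau}$. At a node with
children $\sigma,\sigma'$,
\begin{align}
\label{eq:E}
E_{\tau}&=\vtwo{E_{\sigma}(:,I_{\tau}^{\rm c})}{E_{\sigma'}(:,I_{\tau}^{\rm c})}
+\mathrm{diag}(U_{\sigma},U_{\sigma'})\,M_{\tau},\\
\label{eq:Y}
Y_{\tau}&=Y_{\sigma}(:,I_{\tau}^{\rm c})+Y_{\sigma'}(:,I_{\tau}^{\rm c})+R\loc\tp M_{\tau}.
\end{align}
By (\ref{eq:update}), the upper block of $Z_{\tau}$ is a row submatrix of $Z_{\sigma}$ plus
$Y_{\sigma'}(:,\tilde I_{\sigma})\tp$, and the lower block is analogous.

Let $\varphi_{h}$ be the maximum of $\varphi_{0}=\delta\Lambda2^{L/2}$ and the norms of
$Z_{\tau}$, $M_{\tau}$, $Y_{\tau}$ over the nodes of height at most $h$. If $\tau$ has height
$h+1$, then $\|Z_{\tau}\|\leq3\varphi_{h}$. Since $\|A\loc(I-V_{\tau}V_{\tau}\tp)\|\leq\delta$,
the matrix $S\loc$ is within $4\varphi_{h}$ of $A\loc V_{\tau}\Omega_{\tau}$, which has rank
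at most $k$. Now (\ref{eq:rr}) gives $\|\Pi A\loc V_{\tau}\Omega_{\tau}\|\leq8\kappa\varphi_{h}$,
whence
$$
\|M_{\tau}\|\leq8\kappa\varphi_{h}\|\Omega_{\tau}^{\dagger}\|+\kappa\delta
\leq9\kappa\Lambda\,2^{(L-h-1)/p}\varphi_{h}.
$$
Suppose that at the nodes of height $h+1$,
\begin{equation}
\label{eq:Rloc}
\|R\loc\|\leq6\Lambda\beta^{h}.
\end{equation}
Then (\ref{eq:Y}) gives $\varphi_{h+1}\leq\Lambda^{3}\beta^{h}\,2^{(L-h-1)/p}\varphi_{h}$. As long
as (\ref{eq:Rloc}) holds, we therefore have
$\varphi_{h}\leq2^{L/2}\Lambda^{-L}\,\Gamma(\beta)\,\delta$, and by (\ref{eq:E}) the nodes of
height $h$ satisfy
$$
\|E_{\tau}\|\leq(3\kappa)^{L}\varphi_{h}\leq\Gamma(\beta)\,\delta/(2L\kappa^{L}).
$$
The error in a sibling block is
$E_{\sigma}(:,I_{\sigma'})+U_{\sigma}E_{\sigma'}(:,\tilde I_{\sigma})\tp$. The blocks of one height
occupy disjoint rows and columns, so summing over the heights gives
$\|A-\tilde A\|\leq\Gamma(\beta)\,\delta$.

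It remains to verify (\ref{eq:Rloc}), which is clear at leaves. A node $\sigma$ of height
$h$ has $\|R_{\sigma}\|\leq\kappa^{h}\Lambda2^{h/2}$, so $\beta=\sqrt{2}\,\kappa$ always works.
Under the gap condition, take $\beta=\kappa$ and use induction on $h$, so that
$\|E_{\sigma}\|\leq\Gamma(\kappa)\,\delta$. Let $\Sigma$ be the diagonal matrix of the $k$
leading singular values of $A_{\sigma}$. Then
$$
Q'=U_{\sigma}A(\tilde I_{\sigma},I_{\sigma}^{\rm c})V_{\sigma}\Sigma^{-1}
=Q_{\sigma}-E_{\sigma}V_{\sigma}\Sigma^{-1}
$$
is within $2^{-L}$ of $Q_{\sigma}$. It has rank $k$, and thus the same range as $U_{\sigma}$.
It follows that
$\|R_{\sigma}\|\leq\|R(I_{\sigma})\tp Q'\|\,\|Q'^{\dagger}\|\,\|U_{\sigma}\|\leq4\Lambda\kappa^{h}$,
which gives (\ref{eq:Rloc}).
\end{proof}

\begin{remark}
A rank-$1$ rule is an $(r,f)$-rule for all $r$ and $f$. For fixed $r$, $f$, and $l$, the
best magnification that any $(r,f)$-rule can guarantee near matrices of HSS rank one is
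therefore $N^{\Theta(\log N)}$.
\end{remark}

\begin{remark}
If the subtraction in (\ref{eq:update}) were exact, then $Z_{\tau}$ would vanish, and the
same proof would give an error of $\mathrm{poly}(N)\,\delta$ for fixed $k$ and $l$. The
superpolynomial growth is thus caused by subtracting compressed blocks.
\end{remark}

\subsection{A matching example}
\label{sec:sharp}

\begin{thm}
\label{thm:sharp}
Let $L\to\infty$ with $k\leq l=2^{o(L)}$, and let $N=k\,2^{L}$. There are explicit symmetric
matrices $A_{0}$ and $E$, and a number $\delta_{0}=(k^{2}+1)^{-(1/4+o(1))L^{2}}$, with the
following properties. Every block $(A_{0})_{\tau}$ has rank exactly $k$, and $\|E\|=1$. For
each $0<\delta\leq\delta_{0}$, with probability at least $1-1/L$, every rank-$k$ rule applied
to $A=A_{0}+\delta E$ yields
$$
\|A-\tilde A\|\geq(k^{2}+1)^{(1/4-o(1))L^{2}}\,\delta .
$$
\end{thm}

For small $\delta$, this matrix satisfies the gap condition of Theorem \ref{thm:upper}. If
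also $l-k\to\infty$, then $\Gamma(\kappa)=(k^{2}+1)^{(1/4+o(1))L^{2}}$, so the exponents agree.

The construction gains a factor of about $\kappa^{h}$ at almost every height $h$ along one
branch of the tree. One height in about $\sqrt{L}$ is used instead to enlarge the basis.

\begin{proof}
\textit{Step 1: The matrix.}
Put $\theta=1-1/L$ and $w=k^{-1/2}\mathbf{1}\in\mathbb{R}^{k}$. For a $k\times k$ matrix $T$, let
$$
W_{0}(T)=I,\qquad W_{h+1}(T)=\vtwo{W_{h}(T)}{W_{h}(T)\,T}.
$$
If $T$ is symmetric, then $W_{h}(T)\tp W_{h}(T)=(I+T^{2})^{h}$. We use the two families
$$
W_{h}=W_{h}(I/L),\qquad H_{h}=W_{h}\bigl(\theta^{2}\mathbf{1}\mathbf{1}\tp+\theta(1-\theta)I\bigr).
$$
In the second, $w$ is an eigenvector of $T$ with eigenvalue in $[\theta^{2}k,\,k]$. Since
$\theta^{L}\geq1/4$, we have for $h\leq L$ that
$$
I\preceq W_{h}\tp W_{h}\preceq2I,\qquad \kappa^{h}/16\leq\|H_{h}w\|\leq\kappa^{h}.
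$$

Let $\tau_{h}$ be the leftmost node of height $h$, and let $\sigma_{h}$ be its sibling. Put
$d=\lceil\sqrt{L}\rceil$ and $b=d+\lceil14\log\Lambda/\log\kappa\rceil$, so that $b=o(L)$. Among
the heights $b,\dots,L-2$, call those of the form $b+jd<L-2$ with $j\geq1$ \textit{heavy}, and
the others \textit{light}. Set $V_{b}=H_{b}$, and
\begin{align*}
V_{h+1}&=\vtwo{\theta V_{h}}{W_{h}},& A_{0}(I_{\tau_{h}},I_{\sigma_{h}})&=V_{h}ww\tp W_{h}\tp
&&\mbox{for light }h,\\
V_{h+1}&=\vtwo{V_{h}}{\theta H_{h}},& A_{0}(I_{\tau_{h}},I_{\sigma_{h}})&=0
&&\mbox{for heavy }h.
\end{align*}
At the top, set $A_{0}(I_{\tau_{L-1}},I_{\sigma_{L-1}})=V_{L-1}W_{L-1}\tp$. Choose a unit vector
$\xi$ orthogonal to the range of $W_{L-1}$, and set
$E(I_{\tau_{b}},I_{\sigma_{L-1}})=V_{b}w\,\xi\tp/\|V_{b}w\|$. Complete both matrices by symmetry
and zeros. The columns of any block $(A_{0})_{\tau}$ of height $h$ lie in the range of one of
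$V_{h}$, $W_{h}$, $H_{h}$. Both matrices $T$ are invertible, so the top block alone
contributes rank $k$. Hence every $(A_{0})_{\tau}$ has rank exactly $k$.

\lsp\noindent\textit{Step 2: The pivots are forced.}
Within the subtrees of $\tau_{b}$ and of $\sigma_{b},\dots,\sigma_{L-2}$, nothing is subtracted.
Inductively, each $S\loc$ there consists of a block $X$, almost surely of rank $k$, followed
by $TX$. We claim that the rule selects $X$. By (\ref{eq:rr}) the interpolation is exact. If
row $i$ of $X$ is omitted, then the unit vector $e_{i}\tp$ is thus a combination of the
selected rows of $I$ and $T$, with coefficients bounded by $1$. For $T=I/L$, the $i$'th
coordinate gives $1\leq1/L$. For the other $T$, it gives $1\leq\theta$ if only row $i$ is
omitted. If a second row $i'$ is omitted, multiplication by $e_{i}-e_{i'}$ gives
$1\leq2\theta(1-\theta)$. All three are false. So these subtrees return exactly the bases
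$W_{h}$ and $H_{h}$.

At the nodes $\tau_{h}$ with $h>b$, we will find that $S\loc$ consists of two blocks $X$ and
$\theta X$, with $\|X^{\dagger}\|\leq\Lambda$, plus a perturbation of norm at most $3\Lambda^{-8}$.
The rule must then select the rows of the block $X$. If it omitted row $i$, we could multiply
the interpolation formula for that row by $X^{\dagger}e_{i}$ and use (\ref{eq:rr}) to get
$1\leq\theta+3(1+k+\kappa)\Lambda^{-7}$, which is false.

\lsp\noindent\textit{Step 3: An exact recursion.}
Define the $k\times l$ matrix $X_{h}$ by $(A_{0})_{\tau_{h}}R(I_{\tau_{h}}^{\rm c})=V_{h}X_{h}$, and
define column vectors
$$
z_{h}=R(I_{\tau_{h}})\tp V_{h}w,\qquad y_{h}=R(I_{\tau_{h}})\tp(U_{\tau_{h}}-V_{h})\,w .
$$
Let $g_{h}$ be $R(I_{\sigma_{h}})\tp W_{h}w$ for light $h$, and $R(I_{\sigma_{h}})\tp H_{h}w$ for heavy
$h$. Then $X_{h}=\theta X_{h+1}+wg_{h}\tp$ in the first case, and $X_{h}=X_{h+1}$ in the second.
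As long as the pivots are forced, the samples have the form $S_{\tau_{h}}=X_{h}+wn_{h}\tp$, as
we now check. Initially, $y_{b}=0$ and $n_{b}=\delta g/\|V_{b}w\|$, where
$g=R(I_{\sigma_{L-1}})\tp\xi$ is independent of all the $X_{h}$.

Let $h$ be light. By (\ref{eq:update}), the two blocks of $S\loc$ at $\tau_{h+1}$ are
$\theta X_{h+1}+wn_{h}\tp$ and $X_{h+1}-wy_{h}\tp$. The second is selected, and the first receives
the coefficients $\theta I+w(n_{h}+\theta y_{h})\tp S_{\tau_{h+1}}^{\dagger}$. With
$v=S_{\tau_{h+1}}^{\dagger}w$ and $\rho=(n_{h}+\theta y_{h})\tp v$, we get
$$
n_{h+1}=-y_{h},\qquad y_{h+1}=\theta y_{h}+\rho\,(z_{h}+y_{h}).
$$
If $h+1$ is heavy, the two blocks at $\tau_{h+2}$ are $S_{\tau_{h+1}}$ and $\theta X_{h+1}$. The
first is selected, so $n_{h+2}=-y_{h}$ and $y_{h+2}=y_{h+1}+\theta(y_{h}\tp v)\,g_{h+1}$.

For light $h\leq L-3$, let $h'$ be the next light height. Write $s_{h}u_{h}$ for $z_{h}$ if
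$h'=h+1$, and for $z_{h}+g_{h+1}$ if $h'=h+2$, where the constant $s_{h}>0$ makes $u_{h}$ a
standard Gaussian vector. In both cases,
\begin{equation}
\label{eq:rec}
y_{h'}=\theta(y_{h}\tp v)\,s_{h}u_{h}+(n_{h}\tp v)\,z_{h}+(\theta+\rho)\,y_{h},\qquad n_{h'}=-y_{h}.
\end{equation}
The matrix $V_{h}$ contains a block $H_{j}$ with $j>h-d$, scaled by at least $\theta^{L}$. This
gives the lower bound in
$$
\Lambda^{13}\leq\kappa^{h-d}/64\leq s_{h}\leq2\kappa^{h+1},
$$
and the upper bound follows by summing over the blocks. Let $G$ be the product of the $s_{h}$
over the light heights $b<h\leq L-3$. Then $G=\kappa^{(1/2+o(1))L^{2}}$, while
$\Lambda^{L}=\kappa^{o(L^{2})}$. We set $\delta_{0}=\Lambda^{-4L}/G$.

\lsp\noindent\textit{Step 4: Growth.}
The columns of $X_{h}$ are independent Gaussians with a common covariance between $I/16$ and
$2L\,I$. Also, $u_{h}$ and $X_{h'+1}$ depend on disjoint rows of $R$. With probability at least
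$1-1/L$, therefore, all of
$$
\|X_{h}\|,\quad\|X_{h}^{\dagger}\|,\quad\|g\|,\quad\|u_{h}\|,\quad\|z_{h}\|/s_{h},\quad2^{-L/2}\|R\|
$$
are at most $\Lambda$, and
\begin{equation}
\label{eq:ball}
|g\tp X_{b+1}^{\dagger}w|\geq\Lambda^{-2},\qquad |u_{h}\tp X_{h'+1}^{\dagger}w|\geq\Lambda^{-2}.
\end{equation}
Indeed, each of these $O(L)$ conditions fails with probability $O(L^{-3})$, by Markov's
inequality, (\ref{eq:pinv}), and the bound $\|X^{\dagger}w\|\geq1/\|X\|$.

We show by induction that at each light height $h>b$ there is a scalar $\alpha_{h}$ with
\begin{equation}
\label{eq:ind}
\|y_{h}-\alpha_{h}u\|\leq\Lambda^{-4}|\alpha_{h}|,\qquad\|n_{h}\|\leq\Lambda^{-9}|\alpha_{h}|,\qquad
|\alpha_{h}|\leq\Lambda^{-9},
\end{equation}
where $u$ is the vector $u_{j}$ of the preceding light height $j$. The first pivots are forced
since $\|n_{b}\|\leq\delta\Lambda$. Thus (\ref{eq:ind}) holds at $b+1$ with
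$\alpha_{b+1}=\delta\,g\tp X_{b+1}^{\dagger}w$, and
$\delta\Lambda^{-2}\leq|\alpha_{b+1}|\leq\delta\Lambda^{2}$.

Assume (\ref{eq:ind}) at $h\leq L-3$. Then $\|y_{h}\|\leq2\Lambda|\alpha_{h}|\leq2\Lambda^{-8}$, so
Step 2 applies and (\ref{eq:rec}) is valid. Moreover, $\|S_{\tau_{h+1}}^{\dagger}\|\leq2\Lambda$,
$|\rho|\leq1$, and (\ref{eq:wedin}) gives $\|v-X_{h+1}^{\dagger}w\|\leq8\Lambda^{-6}$. Hence
$y_{h}\tp v/\alpha_{h}$ differs from $u\tp X_{h+1}^{\dagger}w$ by at most
$8\Lambda^{-5}+2\Lambda^{-3}\leq\Lambda^{-2}/2$. Set $\alpha_{h'}=\theta s_{h}\,y_{h}\tp v$. By
(\ref{eq:ball}),
\begin{equation}
\label{eq:ratio}
s_{h}\Lambda^{-2}/4\leq|\alpha_{h'}/\alpha_{h}|\leq4s_{h}\Lambda^{2}.
\end{equation}
From (\ref{eq:rec}) and $s_{h}\geq\Lambda^{13}$, we obtain
$$
\frac{\|y_{h'}-\alpha_{h'}u_{h}\|}{|\alpha_{h'}|}\leq8\Lambda^{-5}+\frac{16\Lambda^{3}}{s_{h}}\leq\Lambda^{-4},
\qquad
\frac{\|n_{h'}\|}{|\alpha_{h'}|}\leq\frac{8\Lambda^{3}}{s_{h}}\leq\Lambda^{-9}.
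$$
The upper bounds in (\ref{eq:ratio}) give $|\alpha_{h'}|\leq\delta G\Lambda^{3L}\leq\Lambda^{-9}$, which
completes the induction.

The lower bounds in (\ref{eq:ratio}) give $|\alpha_{L-2}|\geq\delta G\Lambda^{-3L}$, and (\ref{eq:ball})
gives $\|u\|\geq\Lambda^{-3}$. At $h=L-2$, the error in the block $(I_{\tau_{h}},I_{\sigma_{h}})$ is
$(U_{\tau_{h}}-V_{h})\,ww\tp W_{h}\tp$. Its norm is at least
$\|y_{L-2}\|/\|R\|\geq\delta G\Lambda^{-4L}$, as required.
\end{proof}

\begin{remark}
At $\delta=\delta_{0}$, the error is at least $\Lambda^{-8L}=\delta^{o(1)}$. The output thus retains a
vanishing fraction of the digits to which $A$ has HSS rank $k$.
\end{remark}

\subsection{Unrestricted ranks}
\label{sec:rank}
Theorem \ref{thm:all} does not cover skeletons much larger than $\log N/\log\log N$. One might
hope to take $l$ large and let a tolerance find the rank. We examine the usual way of doing
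so. \textit{Pivoted Gram--Schmidt with tolerance $\varepsilon$} repeatedly selects the row of $S\loc$
farthest from the span of those already selected, and stops when that distance is at most
$\varepsilon$. A perturbation of size $\delta$ in one entry changes a sample row by about
$\delta\sqrt{l}$, so $\gamma$ below is a safety factor in the tolerance.

\begin{thm}
\label{thm:rank}
Let $\gamma\geq1$, $l\geq2$, $N=2^{L}\geq2^{13}\gamma^{2}$, and $0<\delta\leq1/(50\gamma)$. There is a
symmetric matrix of HSS rank at most two, within $\delta$ of one of HSS rank one, for which
pivoted Gram--Schmidt with $\varepsilon=\gamma\delta\sqrt{l}$ produces a skeleton of size at least
$$
\min\bigl(l/4,\ 2^{-14}N/\gamma^{2}\bigr),
$$
with probability at least $1-Ce^{-cl}$. Here $c$ and $C$ are positive absolute constants.
\end{thm}

\begin{proof}
Let $m$ be the least power of two exceeding $256\gamma^{2}$, so that $\delta\sqrt{m}\leq1/2$. Let $M$
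be the largest power of two not exceeding $\min(l/2,N/(16m))$. It is at least the stated
bound. Take a node with $8mM$ indices and consider its $M$ descendants with $8m$ indices. In
each, let $\tau_{0}\subset\tau_{1}\subset\tau_{2}\subset\tau_{3}$ be nodes with $m$, $2m$, $4m$, $8m$
indices. Pick indices $p$, $q$, $o$ in the siblings of $\tau_{0}$, $\tau_{1}$, $\tau_{2}$, and set
$$
A(i,o)=1/2\quad(i\in I_{\tau_{0}}),\qquad A(p,o)=A(q,o)=1,\qquad A(p,q)=\delta .
$$
Complete $A$ by symmetry and zeros. Each copy is a star with one extra edge of weight $\delta$,
which gives the claims about the HSS rank.

In each copy, write $x=R(o)$ and $z=m^{-1/2}\sum_{i\in I_{\tau_{0}}}R(i)$. By standard $\chi^{2}$ tail
bounds, the following holds in all copies with the stated probability. The vectors $x$, $z$,
$R(p)$, $R(q)$ have lengths between $0.9\sqrt{l}$ and $1.1\sqrt{l}$, and $z$ is at distance at least
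$\sqrt{l}/2$ from the span of $x$ and the vectors $z$ of the other copies.

Within $\tau_{0}$ and the three siblings, every non-zero sample row is longer than
$\varepsilon$, so the bases there are the indicator vectors of $I_{\tau_{0}}$, $p$, $q$, and $o$.
At $\tau_{1}$, the rows are $x/2$ and $x+\delta R(q)$. Only the second is kept, and the first receives
a coefficient $a\in[1/4,3/4]$. Thus $R_{\tau_{1}}=R(p)+a\sqrt{m}\,z$. At $\tau_{2}$, the rows are $x$
and $x-a\delta\sqrt{m}\,z$. Each is at distance at least $\delta\sqrt{ml}/16>\varepsilon$ from the span
of the other, so both are kept. At $\tau_{3}$, the rows are
$$
0,\qquad -a\delta\sqrt{m}\,z,\qquad(1/2-a)\sqrt{m}\,z .
$$
Although $A_{\tau_{3}}=0$, the copy thus passes on one row. It is a multiple of $z$ with a
coefficient of magnitude at least $\delta\sqrt{m}/4$. Nothing is subtracted above $\tau_{3}$, and
this row is farther than $\varepsilon$ from the span of the rows passed on by the other copies. So
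none of the $M$ rows is ever dropped.
\end{proof}

\end{document}
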